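\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\z{{\bf z}}
\def\rho{{\varrho}}
\def\mm{{\bf M}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Note on a second descent for partition of unity estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the best worst-case risk of the partition of unity estimator of Dziedziul and Wolnik when its $N$ functions are fixed in advance. The responses are bounded, the regression function lies in a ball of $C^2([0,1]^d)$, and the design has an unknown density between $1/2$ and $2$. If $N$ does not exceed the sample size $m$, no family beats the best histogram by more than a constant factor. For $N>m$ the risk falls again, and it reaches the minimax exponent at $N=m^{(8+d)/(4+d)}$. Our lower and upper bounds agree up to a constant for $N\le m$, and up to an arbitrarily small power of $m$ for $N>m$. If all marginal measures are allowed, the second descent disappears.
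\end{abstract}

{\bf Keywords:} nonparametric regression, partition of unity, lower bounds, overparametrization.

Mathematics Subject Classification: 62G08, 62C20, 41A36, 68T05.

\section{Introduction}

Dziedziul and Wolnik \cite{DW} attached a regression estimator $f_\z$ to every partition of unity $\mm$. They proved that for $N$ functions and $m$ observations
\begin{equation}\label{DW}
E\|Q_\mm f_\rho-f_\z\|^2=O\left(\frac Nm\right),
\end{equation}
where $Q_\mm f_\rho$ is the population version of $f_\z$. This removed a logarithm from the bound for piecewise constants in \cite{BCDDT}. Their final rate $m^{-2s/(1+2s)}$, however, uses a family $\mm$ which may depend on the unknown distribution. In this note we ask how much general partitions of unity can gain over histograms when the family has to be fixed in advance. For $C^2$ regression functions and design densities between $1/2$ and $2$, they gain nothing in the whole range $N\le m$ where (\ref{DW}) is informative. They gain a power of $m$ for much larger $N$, and we find this power.

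We work in the framework of Cucker and Smale \cite{CS}. Let $X=[0,1]^d$ and, after rescaling, $Y=[-1,1]$. The sample $\z$ consists of $m$ independent pairs $(x_j,y_j)$ drawn from a Borel probability measure $\rho$ on $X\times Y$. We write $\rho_X$ for the marginal on $X$, $f_\rho(x)=E(y\,|\,x)$ for the regression function, and $\|\cdot\|$ for the norm of $L^2(X,\rho_X)$.

By a {\bf family} we mean a finite collection $\mm=\{M_v\}_{v\in T}$ of nonnegative Borel functions on $X$ with sum $1$. Examples are the indicators of the cells of a partition and the hat functions of a triangulation. The operator and the estimator of \cite{DW} are
\[
Q_\mm f=\sum_{v\in T}\frac{\int fM_v\,d\rho_X}{\int M_v\,d\rho_X}\,M_v,\qquad
f_\z=\sum_{v\in T}c_v(\z)M_v,\qquad
c_v(\z)=\frac{\sum_jy_jM_v(x_j)}{S_v},
\]
where $S_v=\sum_jM_v(x_j)$. Throughout, $0/0=0$. Thus
\[
f_\z(t)=\sum_{j=1}^mW_j(t)y_j,\qquad W_j(t)=\sum_{v\in T}\frac{M_v(t)M_v(x_j)}{S_v}.
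\]

Let $\mathcal F$ consist of the functions in $C^2(X)$ whose partial derivatives of orders $0,1,2$ are bounded by $1$ in modulus. Let $\mathcal D$ be the set of probability densities $p$ on $X$ with $1/2\le p\le2$. Let $\mathcal P$ be the set of all $\rho$ such that $f_\rho\in\mathcal F$ and $\rho_X$ has a density in $\mathcal D$. For real $N\ge1$ put
\[
R(\mm,m)=\sup_{\rho\in\mathcal P}E\|f_\rho-f_\z\|^2,\qquad
R(N,m)=\inf_{|T|\le N}R(\mm,m).
\]
So the family may depend on $m$, but not on $\rho$ or $\z$. Define
\[
\Phi(N,m)=\begin{cases}
N^{-\frac2d}, & 1\le N\le m^{\frac d{2+d}},\\[2pt]
m^{-\frac2{2+d}}, & m^{\frac d{2+d}}\le N\le m,\\[2pt]
m^{-\frac2{2+d}}\,(m/N)^{\frac d{4+2d}}, & m\le N\le m^{\frac{8+d}{4+d}},\\[2pt]
m^{-\frac4{4+d}}, & N\ge m^{\frac{8+d}{4+d}}.
\end{cases}
\]
Unless we say otherwise, $c$ and $C$ are positive constants which depend only on $d$ and may change from line to line. Our main result is the following.

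\begin{theorem}\label{main}
For all $N,m\ge1$,
\[
R(N,m)\ge c\,\Phi(N,m).
\]
If $N\le m$, then $R(N,m)\le C\,\Phi(N,m)$, and a histogram attains this bound. If $N>m$, then for every $\kappa>0$
\[
R(N,m)\le C(d,\kappa)\,m^\kappa\,\Phi(N,m).
\]
\end{theorem}

For $d=1$, for instance, the risk stays at $m^{-2/3}$ while $m^{1/3}\le N\le m$. Its exponent then improves and reaches $4/5$ at $N=m^{9/5}$. We do not know whether the factor $m^\kappa$ can be removed.

The rate $m^{-4/(4+d)}$ is the minimax rate for twice differentiable functions \cite{St}. A finite average of histograms is an estimator of the form $f_\z$. Averages of random histograms are known to attain the minimax rate away from the boundary if the design is regular: see Arlot and Genuer \cite{AG} for the uniform design on an interval, and Mourtada, Ga\"iffas and Scornet \cite{MGS} for positive Lipschitz densities. It is classical that the bias of the Nadaraya--Watson estimator suffers from an oscillating density, while that of the local linear and Gasser--M\"uller estimators does not; see Fan \cite{Fan}. These results concern particular weights, whereas Theorem~\ref{main} optimizes over all families of a given size.

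The graph of $\Phi$ recalls the double descent of \cite{BHMM}, with a plateau in place of the peak. Interpolating the data is known to be compatible with optimal nonparametric rates \cite{BRT}, and near-interpolation is known to be necessary in some high-dimensional linear models \cite{CDK}. Corollary~\ref{lev} below is a necessity statement of a similar kind for $f_\z$.

\bigskip

We begin with the lower bound. It uses the mean weight which the estimator gives to an observation at its own design point,
\[
\Lambda=\Lambda(\mm,m)=EW_1(x_1)=\sum_{v\in T}E\,\frac{M_v(x_1)^2}{S_v}\le1,
\]
computed for uniformly distributed $x_1,\dots,x_m$. Note that $Ef_\z(t)$ depends on $\rho$ only through $\rho_X$ and $f_\rho$.

\begin{lemma}\label{low}
Let $|T|\le N$ and $\epsilon>0$. Assume that
\begin{align}
\int_X|Ef_\z(t)-f_\rho(t)|\,dt&\le\epsilon\quad\mbox{for all }\rho\in\mathcal P,\label{H1}\\
m\int_XEW_1(t)^2\,dt&\le\epsilon^2\quad\mbox{for the uniform design.}\label{H2}
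\end{align}
Put $h=\epsilon+\sqrt{\Lambda\epsilon}$. Then
\begin{itemize}
\item[(a)] $\Lambda\le\epsilon\sqrt{N/m}$;
\item[(b)] $m\epsilon^2h^d\ge c$;
\item[(c)] $Nh^d\ge c$, provided $\Lambda\le1/100$.
\end{itemize}
\end{lemma}

\noindent{\sc Proof}. We keep only the diagonal terms of $W_1(t)^2$ in (\ref{H2}) and use the Cauchy--Schwarz inequality twice:
\[
\epsilon^2\ge m\sum_vEM_v(x_1)^2\cdot E\frac{M_v(x_1)^2}{S_v^2}
\ge m\sum_v\left(E\frac{M_v(x_1)^2}{S_v}\right)^2\ge\frac{m\Lambda^2}N.
\]
This is (a). In proving (b) and (c) we may assume $\epsilon\le1/4$.

\medskip
{\it Step 1: the mean kernel.} For a design density $p\in\mathcal D$ let $k=\sum_vk_v$, where
\[
k_v(t,x)=m\,M_v(t)\,p(x)\,E\frac{M_v(x)}{M_v(x)+\sum_{j\ge2}M_v(x_j)}.
\]
Then $Ef_\z(t)=\int k(t,x)f_\rho(x)\,dx$ and $\int k_v(t,x)\,dx\le M_v(t)$. The class $\mathcal F$ contains $1$, the coordinate functions, and the halves of their squares. Applying (\ref{H1}) to them we obtain $\iint k\ge1-\epsilon$ and
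\begin{equation}\label{mom}
\int\left|\int k(t,x)(x-t)\,dx\right|dt\le C\epsilon,\qquad
\iint k(t,x)|x-t|^2\,dx\,dt\le C\epsilon.
\end{equation}

\medskip
{\it Step 2: truncation.} Let $\lambda_v=\int M_v\,dx$. Indices with $\lambda_v=0$ can be ignored. Put
\[
\tilde M_v=M_v\,\frac{m\lambda_v/2}{M_v+m\lambda_v/2},\qquad
\tilde\lambda_v=\int\tilde M_v\,dx,\qquad e_v=\lambda_v-\tilde\lambda_v.
\]
These objects do not depend on $p$. By Jensen's inequality,
\[
\sum_ve_v\le2\sum_v\int\frac{M_v^2}{M_v+m\lambda_v}\,dx\le2\Lambda.
\]
Let $T'=\{v:e_v\le\lambda_v/2\}$. Since $\lambda_v\le2e_v$ outside $T'$, we have $\sum_{v\in T'}\tilde\lambda_v\ge1-4\Lambda$.

For $v\in T'$ write $\rho_v=\int M_vp\,dx$, $\tilde\rho_v=\int\tilde M_vp\,dx$, and
\[
\tilde k_v(t,x)=\frac{\tilde M_v(t)\tilde M_v(x)p(x)}{\tilde\rho_v},\qquad
k_v^-=\frac{\tilde\rho_v}{\rho_v}\,\tilde k_v.
\]
We have $\lambda_v/4\le\tilde\rho_v\le\rho_v\le2\lambda_v$, so $k_v^-\le\tilde k_v\le8k_v^-$. Jensen's inequality and $\rho_v\ge\lambda_v/2$ give
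\[
k_v(t,x)\ge\frac{M_v(t)M_v(x)p(x)}{\rho_v}\cdot\frac{m\rho_v}{M_v(x)+m\rho_v}\ge k_v^-(t,x).
\]
The integrals of $k_v$ and of $\tilde k_v$ are at most $\lambda_v$. As $\rho_v-\tilde\rho_v\le2e_v$, their common minorant satisfies
\[
\iint k_v^-\ge(\lambda_v-e_v)(1-4e_v/\lambda_v)\ge\lambda_v-5e_v.
\]
Hence $\iint|k_v-\tilde k_v|\le10e_v$ for $v\in T'$, while $\iint k_v\le2e_v$ for $v\notin T'$. For $\tilde k=\sum_{v\in T'}\tilde k_v$ we conclude that
\begin{equation}\label{close}
\iint|k-\tilde k|\le20\Lambda,\qquad|k-\tilde k|\le7k.
\end{equation}
By (\ref{mom}), (\ref{close}) and the Cauchy--Schwarz inequality,
\[
\iint|x-t|\,|k-\tilde k|\,dx\,dt\le C\sqrt{\Lambda\epsilon}.
\]
Let $\zeta_v(p)=\tilde\rho_v^{-1}\int x\tilde M_v(x)p(x)\,dx$. The first inequality in (\ref{mom}) now yields
\begin{equation}\label{drift}
\int\Big|\sum_{v\in T'}\tilde M_v(t)\,(\zeta_v(p)-t)\Big|\,dt\le Ch
\qquad\mbox{for every }p\in\mathcal D.
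\end{equation}

\medskip
{\it Step 3: oscillating densities.} For $\xi\in\R^d$ and $\theta\in[0,2\pi]$ let
\[
q(x)=1+\tfrac13\cos(\xi\cdot x+\theta),\qquad r_v=\int\tilde M_vq\,dx.
\]
The density $p=q/\int q$ belongs to $\mathcal D$, and we write $\zeta_v=\zeta_v(p)$. Let $E_\theta$ denote the average over $\theta$, and consider the entropy
\[
I(\xi)=\sum_{v\in T'}E_\theta\,r_v\log(r_v/\tilde\lambda_v).
\]
Since $\nabla_\xi q=x\,\partial_\theta q$, we have $\nabla_\xi r_v=\partial_\theta(r_v\zeta_v)$. We integrate by parts in $\theta$ and then use $E_\theta\partial_\theta q(t)=0$:
\[
\nabla I(\xi)=-\sum_{v\in T'}E_\theta\,\zeta_v\,\partial_\theta r_v
=-E_\theta\int\sum_{v\in T'}\tilde M_v(t)(\zeta_v-t)\,\partial_\theta q(t)\,dt.
\]
So $|\nabla I|\le Ch$ by (\ref{drift}).

Let $\chi_v(\xi)=\tilde\lambda_v^{-1}\int\tilde M_v(x)e^{i\xi\cdot x}dx$. Then $I(\xi)=\sum_{v\in T'}\tilde\lambda_v\Psi(|\chi_v(\xi)|)$, where
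\[
\Psi(a)=E_\theta\,(1+\tfrac a3\cos\theta)\log(1+\tfrac a3\cos\theta)
=\sum_{j\ge1}\frac{E_\theta\cos^{2j}\theta}{2j(2j-1)}\left(\frac a3\right)^{2j}.
\]
All coefficients are positive, so $\Psi(1)-\Psi(a)\ge(1-a^2)/36$ for $0\le a\le1$. From $I(0)-I(\xi)\le Ch|\xi|$ we therefore get
\begin{equation}\label{four}
\sum_{v\in T'}\tilde\lambda_v|\chi_v(\xi)|^2\ge1-4\Lambda-Ch|\xi|.
\end{equation}

\medskip
{\it Step 4: counting frequencies.} From now on $p=1$. Put
\[
\hat k(\xi)=\iint k(t,x)\cos(\xi\cdot(x-t))\,dx\,dt.
\]
The same integral with $\tilde k$ is the left side of (\ref{four}). Hence $\hat k(\xi)\ge1-24\Lambda-Ch|\xi|$ by (\ref{close}). Step 1 also gives $\hat k(\xi)\ge1-\epsilon-C\epsilon|\xi|^2$. We use the first bound if $\Lambda\le1/100$. Otherwise $h\ge\sqrt\epsilon/10$ and we use the second. In both cases $\hat k(\xi)\ge1/2$ for $|\xi|\le c/h$.

This ball contains at least $ch^{-d}$ points of $2\pi\Z^d$. Since $k(t,x)=mE(W_1(t)\,|\,x_1=x)$, assumption (\ref{H2}) and Bessel's inequality give
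\[
m\epsilon^2\ge\iint k^2\ge\sum_{\xi\in2\pi\Z^d}\hat k(\xi)^2\ge ch^{-d},
\]
which is (b). Finally, by Parseval's identity,
\[
\sum_{\xi\in2\pi\Z^d}\tilde\lambda_v|\chi_v(\xi)|^2=\tilde\lambda_v^{-1}\int\tilde M_v^2\,dx\le1.
\]
Summing (\ref{four}) over the lattice points of the same ball proves (c). \hfill$\Box$

\bigskip
\noindent{\sc Proof of the lower bound in Theorem \ref{main}}. Let $|T|\le N$ and $\epsilon^2=2R(\mm,m)$. Then (\ref{H1}) holds because $p\ge1/2$. Also (\ref{H2}) holds, since its left side is the risk for the uniform design and independent symmetric signs $y_j$. We may assume $\epsilon\le1/100$.

If $N\le m$, then (a) gives $\Lambda\le\epsilon$, so $h\le2\epsilon$. Now (b) gives $\epsilon^2\ge cm^{-2/(2+d)}$, and (c) gives $\epsilon^2\ge cN^{-2/d}$.

If $N>m$, then $h\le2\epsilon(N/m)^{1/4}$ by (a), and $h\le2\sqrt\epsilon$ because $\Lambda\le1$. Inserting these two bounds in (b), we get the last two expressions in the definition of $\Phi$. \hfill$\Box$

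\bigskip

We turn to the construction, and first describe it informally. The coefficient of a hat function is biased, because the barycentre of the design points under the hat is not the vertex. We add many functions, each carried by a sparse set and having tiny tails. Such a function reads its coefficient from a distant tail exactly when the sample misses certain other sets. The proportion of functions for which this happens is close to the exponential of a linear statistic of the design. The next lemma expresses the error of a barycentre through such exponentials, so that the distant readings can cancel it.

\begin{lemma}\label{exp}
For every integer $L\ge2$ there are at most $CL^3$ real triples $(a_i,\alpha_i,\theta_i)$, with $\sum|a_i|\le CL^2$, $0<\alpha_i\le1$ and $|\theta_i|\le1/4$, such that for all real $V,S$ with $|V|\le S$
\[
\Big|(1-e^{-S})\frac VS-\sum_ia_ie^{-\alpha_i(S+\theta_iV)}\Big|\le(CL^2+S)2^{-L}.
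\]
\end{lemma}

\noindent{\sc Proof}. The function $G(\alpha,\theta)=e^{-\alpha(S+\theta V)}$ is bounded by $1$ in the complex polydisc $|\alpha-1|\le1/2$, $|\theta|\le1/2$. Let $\Pi$ be its Taylor polynomial at $(1,0)$ of degree less than $L$ in each variable. By Cauchy's estimates, $|G-\Pi|$ and $|\partial_\theta(G-\Pi)(\alpha,0)|$ are at most $C2^{-L}$ on the real square $|\alpha-1|\le1/4$, $|\theta|\le1/4$.

Consider the functional
\[
\mathcal L\Pi=-\int_1^{5/4}\partial_\theta\Pi(\alpha,0)\,\frac{d\alpha}\alpha
\]
on the space of all polynomials of these degrees, with the maximum norm on the square. By Bernstein's inequality for polynomials, its norm is at most $CL$. The dual unit ball is the convex hull of the point evaluations and their negatives. By Carath\'eodory's theorem, $\mathcal L$ is therefore a combination of at most $L^2+1$ evaluations, with coefficients of total modulus at most $CL$. This combination does not depend on $V,S$. Applied to $G$, it gives $\int_1^{5/4}Ve^{-\alpha S}d\alpha$ with error at most $CL2^{-L}$.

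Use this for the pairs $(4/5)^j(V,S)$, $j=1,\dots,4L$, and add the results. We obtain the integral of $Ve^{-\alpha S}$ over $[(4/5)^{4L},1]$ with error at most $CL^22^{-L}$. The rest of $[0,1]$ contributes at most $S2^{-L}$, and the integral over $[0,1]$ equals $(1-e^{-S})V/S$. \hfill$\Box$

\bigskip

Fix $\kappa\in(0,1)$. In the next proposition and its application, constants may depend on $d$ and $\kappa$, and $a\preceq b$ means $a\le C(\log m)^Cb$.

\begin{proposition}\label{up}
Let $m\ge m_0(d,\kappa)$ and $K\ge1$. Let $n,\ell$ be integers with $1\le n\le m^{1/(2+d)}$ and $\ell\ge m^\kappa$. Then there is a family $\mm$ with $|T|\preceq Km^{1+\kappa}$ and
\[
R(\mm,m)\preceq\frac{\ell^2}{n^4}+\frac{n^d}m+\frac1{K\ell^2}.
\]
\end{proposition}

\noindent{\sc Proof}. {\it Step 1: unfolding the cube.} Divide $X$ into cubes of side $1/m$, and let $\bar x$ be the centre of the cube containing $x$. To remove the boundary we use the classical cosine substitution $g:\R^d\to X$,
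\[
g(s)_k=\tfrac12\big(1-\cos(\pi s_k/n)\big),\qquad k=1,\dots,d.
\]
For a compactly supported function $\varphi$ on $\R^d$ put
\[
\varphi^*(x)=\sum_{s:\,g(s)=\bar x}\varphi(s).
\]
For $w\in\Z^d$ let $H_w(s)=\prod_k(1-|s_k-w_k|)_+$ and $\beta_w=\int H_w^*\,dx$. Let $s(x)$ be the solution of $g(s)=\bar x$ in $(0,n)^d$. For $u\in U=\{0,\dots,n\}^d$ put $B_u(x)=H_u(s(x))$. Then
\[
\sum_{u\in U}B_u=1,\qquad H_u^*=\gamma_uB_u\quad\mbox{with constants }1\le\gamma_u\le2^d.
\]
By symmetry, $H_w^*=H_u^*$ for the point $u\in U$ with $g(u)=g(w)$.

In one dimension, for $0\le i<n$, the image under $g$ of either half of $[i,i+1]$ has length comparable to $n^{-2}(1+\min(i,n-i))$. This is much larger than $1/m$. Hence $\beta_u$ is comparable to $n^{-2d}\prod_k(1+\min(u_k,n-u_k))$ for $u\in U$. It follows that for every $w\in\Z^d$
\begin{equation}\label{beta}
\beta_w\le Cn^{-d},\qquad\sum_{u\in U}\frac1{\beta_{u+w}}\preceq n^{2d}.
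\end{equation}

The {\it lifted sample} is the set of pairs $(j,s)$ with $g(s)=\bar x_j$, and $\br{\cdot}$ denotes summation over it. Thus $\br\varphi=\sum_j\varphi^*(x_j)$. We regard $y$ as the function $(j,s)\mapsto y_j$. For $\varphi\ge0$ define two measures on the lifted sample by
\[
\bar P_\varphi F=\frac{\br{\varphi F}}{\br\varphi},\qquad
P_\varphi=(1-e^{-\br\varphi})\bar P_\varphi.
\]

\medskip
{\it Step 2: cancelling the first moment.} Let $J=\lceil1/\kappa\rceil$ and $\mu=n^dm^{-1-\kappa}$, and let ${\bf e}_k$ be the coordinate vectors. Fix $u\in U$ and put
\[
\sigma=\mu H_u,\qquad
\mathcal N_u=\{u\}\cup\{u\pm\ell^i{\bf e}_k:1\le i\le J,\ 1\le k\le d\},
\]
\[
\Theta_u=\sum_{w\in\mathcal N_u}\frac1{m\beta_w}.
\]
Let $\Omega_u$ be the event that $\max(1,m\beta_w/4)\le\br{H_w}\le4m\beta_w$ for all $w\in\mathcal N_u$. For $\rho\in\mathcal P$, the mean of $\br{H_w}$ lies between $m\beta_w/2$ and $2m\beta_w$, and its variance is at most $Cm\beta_w$. Chebyshev's inequality gives
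\begin{equation}\label{bad}
Prob(\Omega_u^c)\le C\Theta_u.
\end{equation}
(If $m\beta_w<4$ for some $w\in\mathcal N_u$, this is trivial.)

Call $\varphi$ {\it admissible} if $\psi/C\le\varphi\le C\psi$ for some $\psi=\sum_{w\in\mathcal N_u}a_wH_w$ with $0\le a_w\le m$. Admissibility is preserved by addition, by multiplication by a number in $[0,C]$, and by multiplication by a function with values in $[3/4,5/4]$. Each function below arises from a bounded number of such operations, so the constants stay bounded. On $\Omega_u$ an admissible function satisfies
\begin{equation}\label{adm}
\br\varphi\le Cm^2,\qquad\max_j\frac{\varphi^*(x_j)}{\br\varphi}\le C\Theta_u.
\end{equation}

Let $\varphi,\chi$ be admissible, and let $F$ be a function on $\R^d$ with $|F|\le1$ where $\chi>0$. We claim that on $\Omega_u$
\begin{equation}\label{rep}
e^{-\br\varphi}P_\chi F=\sum_ia_i\,e^{-\br{\sigma+\varphi_i}}+O(1/m).
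\end{equation}
Here the number of terms and $\sum|a_i|$ are $\preceq1$, the $\varphi_i$ are admissible and vanish wherever $\sigma+\varphi+\chi$ does, and neither $a_i$ nor $\varphi_i$ depends on the sample.

To see this, apply Lemma \ref{exp} with $S=\br\chi$, $V=\br{\chi F}$ and $L=\lceil4\log_2m\rceil$. Multiply the result by $e^{-\br\varphi}$ and by
\[
\sum_{j=1}^J(-1)^{j-1}\binom Jje^{-j\br\sigma}=1-(1-e^{-\br\sigma})^J=1+O(1/m).
\]
The last equality holds because $\br\sigma\le Cm^{-\kappa}$ on $\Omega_u$. We get (\ref{rep}) with functions of the form $(j-1)\sigma+\varphi+\alpha_i\chi(1+\theta_iF)$.

A {\it rule} is a pair $r=(\varphi_r,w_r)$ with $\varphi_r$ admissible and $w_r\in\mathcal N_u$. Put
\begin{equation}\label{nu}
\nu_0=\bar P_{H_u},\qquad
\nu_r=P_\sigma+e^{-\br\sigma}P_{\varphi_r}+e^{-\br{\sigma+\varphi_r}}\bar P_{H_{w_r}}.
\end{equation}
These measures have mass at most $1$, and exactly $1$ on $\Omega_u$. On $\Omega_u$ their first moments are $\nu_0(s-u)=:A_0$ and
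\begin{equation}\label{split}
\nu_r(s-u)=e^{-\br{\sigma+\varphi_r}}(w_r-u)+A_r,
\end{equation}
where
\[
A_r=P_\sigma(s-u)+e^{-\br\sigma}P_{\varphi_r}(s-u)+e^{-\br{\sigma+\varphi_r}}\bar P_{H_{w_r}}(s-w_r).
\]

We now build rules with weights $b_r>0$ in $J$ generations. Generation $0$ consists of the index $0$, with weight $1$. A rule of generation $i\ge1$ will have $|w_r-u|=\ell^i$, and $\varphi_r$ will be supported in $\{|s-u|_\infty\le2\ell^{i-1}\}$. Put $\Delta_0=1$ and $\Delta_i=\ell^{i-1}$ for $i\ge1$, so that $|A_r|\le C\Delta_i$ in generation $i$.

Let $r$ belong to generation $i<J$. On $\Omega_u$ we may replace $\bar P_{H_w}$ by $P_{mH_w}$ in $A_r$, with an error $O(e^{-m})$. By (\ref{rep}), the $k$-th coordinate of $A_r$ is then a sum of $\preceq1$ terms $ae^{-\br{\sigma+\varphi}}$, up to $O(\Delta_i/m)$. In this sum $\sum|a|\preceq\Delta_i$, and each $\varphi$ is supported in $\{|s-u|_\infty\le2\ell^i\}$. For each $k$ and each term with $a\ne0$, we put in generation $i+1$ the rule
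\[
\big(\varphi,\ u-{\rm sign}(a)\,\ell^{i+1}{\bf e}_k\big)
\quad\mbox{with weight}\quad b_r|a|\ell^{-i-1}.
\]
The weighted first terms in (\ref{split}) of these new rules add up to $-b_rA_r+O(b_r\Delta_i/m)$.

By induction, the total weight of generation $i\ge1$ is $\preceq\ell^{1-2i}$. In the weighted sum of all first moments, everything cancels except the errors and the terms $b_rA_r$ of generation $J$. The errors contribute $\preceq1/m$. The last generation contributes $\preceq\ell^{1-2J}\ell^{J-1}\le1/m$. Generation $i\ge1$ contributes $\preceq\ell^{1-2i}\ell^{2i}=\ell$ to the second moment.

Let $\mathcal R$ be the list of rules of generations $1,\dots,J$. Divide all the weights, including $b_0$, by their sum, and put
\[
\nu^u=b_0\nu_0+\sum_{r\in\mathcal R}b_r\nu_r,\qquad b=\sum_{r\in\mathcal R}b_r.
\]
We have shown that $|\mathcal R|\preceq1$, that $b\preceq1/\ell$, and that
\begin{equation}\label{two}
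|\nu^u(s-u)|\preceq1/m,\qquad\nu^u(|s-u|^2)\preceq\ell\qquad\mbox{on }\Omega_u.
\end{equation}
For large $m$ we have $b\le1/2$. The rules and weights do not depend on $\rho$ or on the sample. The rules for different $u$ are translates of each other, so we use the same $\mathcal R$ and $b_r$ for all $u$, and write $\varphi_r^u$, $w_r^u$, $\nu_r^u$.

\medskip
{\it Step 3: an auxiliary estimator.} Let $\bar f=\sum_{u\in U}(\nu^uy)B_u$ and $F=f_\rho\circ g$. The first and second derivatives of $F$ are bounded on $\R^d$ by $C/n$ and $C/n^2$, respectively. Taylor's formula and (\ref{two}) give $|\nu^uF-F(u)|\preceq\ell/n^2$ on $\Omega_u$. On the lifted sample, $F(s)=f_\rho(x_j)+O(1/m)$.

By (\ref{adm}), on $\Omega_u$ each $y_j$ has weight at most $C\Theta_u$ in $\nu^uy$. So on $\Omega_u$ the variance of $\nu^uy$ given the design is at most $C\Theta_u$. Since always $|\nu^uy|\le1$, (\ref{bad}) yields
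\[
E|\nu^uy-F(u)|^2\preceq\ell^2/n^4+\Theta_u.
\]
Multilinear interpolation gives $\sum_uF(u)B_u=f_\rho+O(n^{-2})$. By convexity and (\ref{beta}),
\begin{equation}\label{ideal}
E\|\bar f-f_\rho\|^2\preceq\frac{\ell^2}{n^4}+n^{-d}\sum_{u\in U}\Theta_u\preceq\frac{\ell^2}{n^4}+\frac{n^d}m.
\end{equation}

\medskip
{\it Step 4: the family.} Let $D=\lceil K/\mu\rceil$. The set $T$ consists of the points $u\in U$ and the triples $v=(u,r,i)$ with $u\in U$, $r\in\mathcal R$, $1\le i\le D$. Thus $|T|\preceq n^dK/\mu=Km^{1+\kappa}$.

For the triples choose Borel functions $\eta_v,\eta'_v:X\to\{0,1,2,\dots\}$ with the following property. For uniform $x$, conditionally on $\bar x$, all the variables $\eta_v(x),\eta_v'(x)$ are independent and have Poisson laws, with means $\mu H_u^*(x)$ and $(\varphi_r^u)^*(x)$ respectively. This is possible because the means are constant on each small cube and Lebesgue measure has no atoms. Put
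\[
G_u=b_0B_u,\qquad G_v=\frac{b_r\,\eta_v}{\gamma_u\mu D}\ \mbox{ for }v=(u,r,i),\qquad
G=\sum_{v\in T}G_v\ge\frac12.
\]
The conditional means $\bar G_v=E(G_v\,|\,\bar x)$ are $b_0B_u$ and $b_rB_u/D$, respectively. Moreover,
\begin{equation}\label{var}
\sum_{v\in T}\bar G_v=1,\qquad\sum_{v\in T}Var(G_v\,|\,\bar x)\le\frac{b^2}K.
\end{equation}
For $\tau>0$ let $G_u^\tau=G_u$, and for the triples let
\[
G_v^\tau=G_v+\tau\eta'_v+\tau^2H^*_{w_r^u}.
\]
Our family is $M_v=G_v^\tau/\sum_{v'\in T}G_{v'}^\tau$, with $\tau$ small.

For a triple $v$, take the first nonzero vector among
\[
(\eta_v(x_j))_{j\le m},\qquad(\eta'_v(x_j))_{j\le m},\qquad(H^*_{w_r^u}(x_j))_{j\le m}.
\]
For $v=u$, take $(B_u(x_j))_{j\le m}$. Let $\hat c_v$ be the mean of the $y_j$ weighted by this vector. Let $c_v^0$ be the mean in which the $j$-th weight is further divided by $G(x_j)$. Both are $0$ if there is no nonzero vector.

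As $\tau\to0$, the weights $W_j$ of $f_\z$ converge pointwise to the weights $W_j^0$ of $f^0=\sum_vc_v^0G_v/G$. By dominated convergence,
\[
\sup_{\rho\in\mathcal P}E\|f_\z-f^0\|^2
\le2^{m+1}\int_{X^{m+1}}\Big(\sum_j|W_j-W_j^0|\Big)^2\longrightarrow0.
\]
Fix $\tau$ so that this is at most $1/m$. In view of (\ref{ideal}) and $b\preceq1/\ell$, it remains to prove that
\begin{equation}\label{goal}
E\|f^0-\bar f\|^2\preceq\frac{b^2}K+\frac1m\qquad\mbox{for all }\rho\in\mathcal P.
\end{equation}

\medskip
{\it Step 5: proof of {\rm(\ref{goal})}.} We pass from $f^0$ to $\bar f$ in three stages. First,
\[
\Big|f^0-\sum_v\hat c_vG_v\Big|\le\max_v|c_v^0-\hat c_v|+|G-1|,
\]
and $\|G-1\|^2\le2b^2/K$ by (\ref{var}). Given $\bar x$, the variable $G-1$ is a combination of independent centred Poisson variables with coefficients at most $b/K$. Put $\Delta=4bK^{-1/2}\log m$, which is at most $1/2$ for large $m$. By Bernstein's inequality, the set $\{|G-1|>\Delta\}$ has Lebesgue measure at most $2m^{-3}$. So with probability at least $1-4m^{-2}$ it contains no $x_j$, and then $\max_v|c_v^0-\hat c_v|\le C\Delta$. This stage therefore obeys the bound (\ref{goal}).

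Secondly, for every fixed sample, conditional independence and (\ref{var}) give
\[
\Big\|\sum_v\hat c_v(G_v-\bar G_v)\Big\|^2\le\frac{2b^2}K.
\]

Thirdly, $\hat c_u=\nu_0^uy$, and hence
\begin{equation}\label{last}
\sum_v\hat c_v\bar G_v-\bar f=\sum_{u\in U}B_u\sum_{r\in\mathcal R}b_r\delta_{u,r},\qquad
\delta_{u,r}=\frac1D\sum_{i=1}^D\hat c_{(u,r,i)}-\nu_r^uy.
\end{equation}
The squared norm of this function is at most $Cn^{-d}b^2\sum_{u,r}\delta_{u,r}^2$.

Suppose for the moment that the design is uniform. Fix $y\in\{-1,1\}^m$ and condition on $\bar x_1,\dots,\bar x_m$. The variables $\hat c_{(u,r,i)}\in[-1,1]$ are then independent. Independent Poisson variables are multinomial given their sum, so by (\ref{nu}) the mean of $\hat c_{(u,r,i)}$ is exactly $\nu_r^uy$. Hoeffding's lemma gives $Ee^{t\delta_{u,r}}\le e^{t^2/(2D)}$ for real $t$, and therefore
\[
E\exp(D\delta_{u,r}^2/4)\le\sqrt2.
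\]
There are $\preceq n^d$ pairs $(u,r)$, hence at most $m$ for large $m$. By independence and Markov's inequality, the event $D\sum\delta_{u,r}^2>12m$ has probability at most $2^{m/2}e^{-3m}$.

The sum $\sum\delta_{u,r}^2$ is convex in $y$, so its maximum over $[-1,1]^m$ is attained at one of the $2^m$ vertices. For any $\rho\in\mathcal P$ the joint density of the design is at most $2^m$. Consequently, under $\rho$,
\[
Prob\Big\{D\sum_{u,r}\delta_{u,r}^2>12m\Big\}\le2^{5m/2}e^{-3m}\le e^{-m}.
\]
On this event the function in (\ref{last}) is bounded by $2$. Outside it, its squared norm is at most $Cb^2m/(n^dD)\le Cb^2/K$. This proves (\ref{goal}). \hfill$\Box$

\bigskip
\noindent{\sc Proof of the upper bounds in Theorem \ref{main}}. For $N\le m$ take the indicators of $n^d$ equal cubes, where $n=\lfloor\min(N^{1/d},m^{1/(2+d)})\rfloor$. By (\ref{DW}), whose constant is absolute when $|y|\le1$, the risk is at most $C(n^{-2}+n^d/m)\le C\Phi(N,m)$. This holds for every marginal $\rho_X$.

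Let $N>m$. We may assume that $m$ is large and, by monotonicity, that $N\le m^{(8+d)/(4+d)}$. Put $K_0=N/m$, $\epsilon^2=\Phi(N,m)$ and $h=\epsilon K_0^{1/4}$. Then
\[
m^{-\frac1{2+d}}\le h\le1,\qquad mh^d\epsilon^2=1,\qquad\epsilon\sqrt{K_0}\le1.
\]
If $K_0\le m^{2\kappa}$, the histogram has risk at most $Cm^\kappa\epsilon^2$. Otherwise apply Proposition \ref{up} with
\[
K=K_0m^{-2\kappa},\qquad n=\lfloor1/h\rfloor,\qquad
\ell=\left\lceil\frac{m^\kappa}{\epsilon\sqrt{K_0}}\right\rceil.
\]
The family has $\preceq Nm^{-\kappa}$ elements, hence at most $N$. Moreover,
\[
\frac{\ell^2}{n^4}\le Cm^{2\kappa}\epsilon^2,\qquad
\frac{n^d}m\le\epsilon^2,\qquad\frac1{K\ell^2}\le\epsilon^2.
\]
Thus $R(N,m)\le C(d,\kappa)m^{3\kappa}\Phi(N,m)$, and $\kappa$ was arbitrary. \hfill$\Box$

\bigskip

Lemma \ref{low} also restricts how any family, of any size, can beat the histogram. From here on the constants again depend only on $d$.

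\begin{corollary}\label{lev}
There is $c_1=c_1(d)>0$ such that every family with $R(\mm,m)\le c_1m^{-2/(2+d)}$ satisfies
\[
\Lambda(\mm,m)\ge c\left(\frac{m^{-4/(4+d)}}{R(\mm,m)}\right)^{\frac{4+d}{2d}}.
\]
\end{corollary}

\noindent{\sc Proof}. Let $\epsilon^2=2R(\mm,m)$. By Lemma \ref{low}(b), $h\ge c(m\epsilon^2)^{-1/d}$, and the right side is at least $2\epsilon$ if $c_1$ is small. Hence $\Lambda\epsilon\ge h^2/4\ge c(m\epsilon^2)^{-2/d}$. \hfill$\Box$

\medskip

In particular, for large $m$, a family can be within a constant factor of the minimax rate on $\mathcal P$ only if, under the uniform design, the mean weight of $y_j$ in $f_\z(x_j)$ is bounded away from zero.

Finally, we return to the setting of \cite{DW}, where nothing is assumed about the marginal. Let $R^*(N,m)$ be defined like $R(N,m)$, but with the supremum over all $\rho$ such that $f_\rho\in\mathcal F$. Here histograms are optimal up to a constant for every $N$.

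\begin{theorem}
For all $N,m\ge1$,
\[
c\big(N^{-\frac2d}+m^{-\frac2{2+d}}\big)\le R^*(N,m)\le C\big(N^{-\frac2d}+m^{-\frac2{2+d}}\big).
\]
\end{theorem}

\noindent{\sc Proof}. The histogram above gives the upper bound. Since $R^*\ge R$, by Theorem \ref{main} it suffices to prove the following for large $m$: if a family $\mm$ has risk at most $\delta^2$ for all $\rho$ with $f_\rho\in\mathcal F$, then $\delta\ge cm^{-1/(2+d)}$.

Let $n=\lfloor m^{1/(1+d)}\rfloor$. Divide $X$ into cubes of side $1/n$, and now let $\bar x$ be the centre of the cube of this division containing $x$. Consider the family $M'_v(x)=M_v(\bar x)$. Its weights at $(t,x_1,\dots,x_m)$ are those of $\mm$ at $(\bar t,\bar x_1,\dots,\bar x_m)$. Also $|f(x)-f(\bar x)|\le C/n$ for $f\in\mathcal F$. We apply the assumption on $\mm$ to the law of $\bar x$, where $x$ has a density in $\mathcal D$. It shows that $\mm'$ satisfies (\ref{H1}) and (\ref{H2}) with $\epsilon=2\delta+C/n$, and we may take $C\ge1$.

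For $\mm'$, the weight $W_j(x_j)$ is at most the reciprocal of the number of design points in the cube of $x_j$. These reciprocals add up to at most $n^d$. Therefore
\[
\Lambda(\mm',m)\le n^d/m\le1/n\le\epsilon.
\]
Lemma \ref{low}(b) gives $\epsilon\ge cm^{-1/(2+d)}$. Since $1/n=o(m^{-1/(2+d)})$, a bound of the same form holds for $\delta$. \hfill$\Box$

\end{document}
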